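# Learning the score is as easy as predicting the next token: diffusion models with scratch space are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chewi, Li, Li, Salim and Zhang reduced sampling to score estimation. The converse fails for cryptographic reasons. We prove that it holds once the data may use extra coordinates. For every $\gamma>0$, we construct a randomized encoding of $n$ bits in dimension $d=\widetilde O(n^{2+\gamma})$, independent of the data distribution, under which score estimation for the standard Ornstein–Uhlenbeck process is *equivalent* to next-token prediction. Both reductions preserve the error up to an arbitrarily small additive term.

Consequently, (1) every efficiently samplable distribution is a marginal of one whose scores have polynomial-size networks of logarithmic depth; (2) stochastic gradient descent on the score matching objective learns every such distribution in polynomial time from encoded execution traces; and (3) sampling from accurate, shallow scores is as hard to parallelize as general computation. A diffusion in dimension $d$ can thus carry out $d^{1/2-\gamma}$ sequential steps of any computation. This matches, up to $\gamma$, the exponent in the recent $\widetilde O(\sqrt d)$ bound on the number of score evaluations needed to sample.

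## 1 Introduction

A score-based generative model (SGM) learns to remove Gaussian noise from data, and generates samples by applying the learned denoiser repeatedly. Chen, Chewi, Li, Li, Salim and Zhang [CCL+23] showed that the second stage succeeds for essentially any data distribution, provided that the learned score is accurate in $L^2$. The cost of that stage is now understood: in dimension $d$, about $\sqrt d$ evaluations of a sufficiently accurate score are necessary and sufficient [XP26, CCC+26, WZ26].

The hypothesis is less well understood. The authors of [CCL+23] close by asking when scores can be learned, and whether this can be easier than sampling. Behind both questions is a more basic one: *how much of efficient generation can be done by denoising?* For autoregressive models the analogous question has a clean answer. Given scratch space in the form of a chain of thought, shallow next-token predictors can express any efficient computation and learn it from examples of its steps [LLZM24, MS24, Mal24]. There are three reasons to doubt that SGMs can do the same.

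1. **Easy distributions can have hard scores.** An accurate denoiser for the output of a pseudorandom generator with large stretch would distinguish it from a uniform string. Related obstructions occur in natural models [GDKZ24, MV25].
2. **Isotropic noise imposes no order.** Appending the intermediate values of a computation does not obviously help. The denoiser sees noisy versions of all of them at once and must perform Bayesian inference over the whole computation.
3. **Accurate scores seem to limit computation.** A true score is a very constrained vector field. Convergence guarantees have been used to argue that iterating it adds little computational power [Liu25, LPKB25].

### 1.1 Our contributions

We overcome all three obstacles by changing how the data is written. The forward process and the training objective are the standard ones.

**Theorem 1** (informal, see Theorem 4). *There is a randomized encoding $\mathrm{Enc}:\{\pm1\}^n\to\mathbb R^d$, with $d=\widetilde O(n^{2+\gamma})$ and coordinates of constant size, such that for every distribution $q$ on $\{\pm1\}^n$:*

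- *any autoregressive model $p$ gives a score estimate for $\mathrm{Enc}(q)$ with error $\mathsf{KL}(q\|p)\pm\varepsilon$, computed by a fixed network of logarithmic depth and one next-token prediction;*
- *any score estimate for $\mathrm{Enc}(q)$ with error $\mathcal E$ gives an autoregressive model $p$ with $\mathsf{KL}(q\|p)\le\mathcal E+\varepsilon$.*

The gradients of the two training objectives also agree, for any smoothly parametrized predictor.

**A converse to the reduction of [CCL+23].** Every sampler with $n$ gates generates a marginal of a distribution in dimension $\widetilde O(n^{2+\gamma})$ whose scores have networks of *logarithmic* depth, however deep the sampler is (Corollary 5).

**An end-to-end guarantee.** Stochastic gradient descent (SGD) on the score matching objective learns every such sampler from encoded traces in polynomial time (Corollary 6).

**The score can be much easier than sampling.** Unless all polynomial-time computation can be parallelized, some conditional SGMs with accurate scores of logarithmic depth cannot be distilled into any efficient sampler of polylogarithmic depth (Corollary 7).

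The main ingredient is a code whose bits become readable one at a time as the noise decreases, and whose posterior can be computed at *every* noise level, including in the middle of each transition. The exponent $2$ in its length is optimal (Proposition 9).

### 1.2 Prior work

**Computational power of diffusions.** The closest work is [Liu25]; see also [LPKB25]. It shows that drifts which need not be scores can simulate Turing machines. It also argues that accurate constant-depth scores stay within constant depth, in a regime where a bounded number of steps suffices. Our result concerns accurate scores of logarithmic depth in growing dimension. The lower bounds of $\widetilde\Omega(\sqrt d)$ queries [XP26], and of $\widetilde\Omega(d^{1/3})$ parallel rounds for near-isotropic targets [KW26], treat the score as an oracle. They do not apply to a sampler that can inspect or retrain the network.

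**Imposing an order.** An order is easy to impose using a separate noise schedule for each token [CMD+24], or exponentially separated scales. Masked diffusions that choose their unmasking order can simulate parallel samplers [JHC25]. We use isotropic noise, and all $n$ transitions occur within a constant range of noise levels.

**Coding theory.** Messages that are decodable at one noise level and secret at another come from the wiretap channel [Wyn75] and its layered versions [ZLL+15]. Our recursion is inspired by polar codes [Ari09], their use for secrecy [MV11], and the large random kernels that bring their scaling exponent close to $2$ [GRY20, WD21]. We need nearly $\sqrt d$ ordered thresholds in a single code, and the true posterior rather than only a decoder. That denoising tree-structured data amounts to belief propagation appears in [Mei24, SFW25].

## 2 Background

### 2.1 Background on SGMs

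Let $X\sim\mu$ be a bounded random vector in $\mathbb R^d$. The Ornstein–Uhlenbeck forward process has marginals $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z\sim\mu_t$, where $Z$ is standard Gaussian. Put $\tau=e^{-2t}/(1-e^{-2t})$ and $y=e^{-t}x/(1-e^{-2t})$. In these variables, observing $X_t$ is the same as observing
$$Y_\tau=\tau X+W_\tau,$$
where $W$ is a standard Brownian motion. We call $\tau$ the signal-to-noise ratio (SNR). For $\sigma<\tau$, the variables $X\to Y_\tau\to Y_\sigma$ form a Markov chain.

Write $m^\mu(\tau,y)=\mathbb E[X\mid Y_\tau=y]$. Then $\nabla\ln\mu_t(x)=(e^{-t}m^\mu(\tau,y)-x)/(1-e^{-2t})$. We use the same formula to identify a score estimate $s$ with a denoiser $\hat m$. Its **score error** is
$$\mathcal E_\mu(\hat m):=\int_0^\infty\mathbb E_{\mu_t}\|s_t-\nabla\ln\mu_t\|^2\,dt=\frac12\int_0^\infty\mathbb E\|\hat m(\tau,Y_\tau)-m^\mu(\tau,Y_\tau)\|^2\,d\tau .$$

Let $P^\mu_\tau$ be the law of $Y_\tau$. We use the following form of Girsanov's theorem.

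**Lemma 2** (mismatched estimation [Ver10]). *For compactly supported $\mu,\nu$,*
$$\mathsf{KL}(P^\mu_\tau\|P^\nu_\tau)=\frac12\int_0^\tau\mathbb E_\mu\|m^\mu(\sigma,Y_\sigma)-m^\nu(\sigma,Y_\sigma)\|^2\,d\sigma,$$
*and both sides tend to $\mathsf{KL}(\mu\|\nu)$ as $\tau\to\infty$.*

For finitely supported $\mu$, applying this to the pairs $(\delta_x,\mu)$ and averaging gives
$$\mathcal E_\mu(\hat m)=\frac12\int_0^\infty\mathbb E\|X-\hat m(\tau,Y_\tau)\|^2\,d\tau-H(X).\tag{2.1}$$
The first term is the denoising score matching objective.

The reduction of [CCL+23] takes the following form here. Draw $\omega$ uniformly from $[0,1]$, and set $\sigma_0=0$, $\sigma_j=(j-1+\omega)h$ for $j\ge1$, and $h_j=\sigma_{j+1}-\sigma_j$. Starting from $\hat Y_0=0$, with $\hat m(0,\cdot):=0$, iterate
$$\hat Y_{j+1}=\hat Y_j+h_j\,\hat m(\sigma_j,\hat Y_j)+\mathcal N(0,h_jI).$$

**Lemma 3** (sampling). *Suppose that $|X_k|=A_k>0$ almost surely for each $k$. The law of $(A_k\operatorname{sign}\hat Y_{N,k})_{k\le d}$ is within total variation distance*
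$$\sqrt{(\mathcal E_\mu(\hat m)+h\|A\|^2)/2}+\sum_k e^{-A_k^2(N-1)h/2}$$
*of $\mu$.*

The short, known proof is in Appendix A.

### 2.2 Background on predictors and networks

A **predictor** is a tuple $a$ of functions $a_i:\{\pm1\}^{i-1}\to\mathbb R$. It defines the autoregressive model
$$p_a(b)=\prod_{i=1}^n\frac{1+b_i\tanh a_i(b_{<i})}{2},\qquad b\in\{\pm1\}^n .$$
Clipping each $a_i$ to $[-B,B]$ increases $\mathsf{KL}(q\|p_a)$ by at most $ne^{-2B}$. We therefore lose essentially nothing by assuming $|a_i|\le\ln(n/\varepsilon)$.

A **network** is a feedforward network with threshold activations and a linear output layer. Parity, comparison, iterated addition, multiplication and division of numbers with polynomially many bits have networks of polynomial size and constant depth [HAB02].

A **sampler with $n$ gates** generates $b_1,\dots,b_n\in\{\pm1\}$ in order, where each $b_i$ is a fair coin or the NAND of two earlier values. Its **trace** is $b$, and its output is a fixed subset of the coordinates.

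## 3 Results

Fix $\gamma\in(0,1)$. Constants and degrees of polynomials may depend on $\gamma$. Throughout, $n\ge2$ and $0<\varepsilon\le1/2$.

### 3.1 Equivalence with next-token prediction

We identify $\mathbb F_2$ with $\{\pm1\}$ through $s\mapsto(-1)^s$. A **linear encoding** consists of a subspace $\mathcal C\subseteq\mathbb F_2^d$, a linear surjection $\mathrm{Dec}:\mathcal C\to\mathbb F_2^n$, and amplitudes $A_1,\dots,A_d>0$. To encode $b$, draw $x$ uniformly from $\mathrm{Dec}^{-1}(b)$ and output $\mathrm{Enc}(b)=(A_k(-1)^{x_k})_{k\le d}$. We write $\mathcal E_q$ for the score error with respect to the law of $\mathrm{Enc}(b)$, $b\sim q$.

**Theorem 4** (equivalence). *There is a linear encoding with $d\lesssim(n\ln(n/\varepsilon))^{2+\gamma}$ and amplitudes $A_k\asymp1$ such that the following hold for every distribution $q$ on $\{\pm1\}^n$. Neither the encoding nor the reductions depend on $q$.*

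1. *Every predictor $a$ with $|a_i|\le\ln(n/\varepsilon)$ defines a denoiser $\hat m_a$ with*
$$|\mathcal E_q(\hat m_a)-\mathsf{KL}(q\|p_a)|\le\varepsilon .$$
*At each noise level, $\hat m_a$ is computed by a network of size $\operatorname{poly}(n/\varepsilon)$ and depth $O(\log d)$ that does not depend on $a$, followed by at most one call to $a$ and the formula (4.1).*
2. *If such a predictor is continuously differentiable in a parameter $\theta$, with $\|\nabla_\theta a_i\|\le\Gamma$ on all inputs, then*
$$\|\nabla_\theta\mathcal E_q(\hat m_a)-\nabla_\theta\mathsf{KL}(q\|p_a)\|\le\varepsilon\Gamma .$$
3. *Every denoiser $\hat m$ defines a random predictor $\hat a$ with*
$$\mathbb E\,\mathsf{KL}(q\|p_{\hat a})\le\mathcal E_q(\hat m)+\varepsilon .$$
*Each prediction takes $\operatorname{poly}(n/\varepsilon)$ time and non-adaptive evaluations of $\hat m$.*

*The encoding can be found, with high probability, in time $\operatorname{poly}(n/\varepsilon)$.*

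**Proof.** See Sections 6.1 and 6.2. ∎

### 3.2 Consequences for arbitrary efficient samplers

**Corollary 5** (universality). *For every sampler with $n$ gates there is a distribution $\mu$ in dimension $d\lesssim(n\ln(n/\varepsilon))^{2+\gamma}$ with these properties:*

- *The first $n$ coordinates have exactly the law of the trace.*
- *Each coordinate has a fixed absolute value between $1$ and $\operatorname{poly}(n/\varepsilon)$.*
- *Some denoiser with $\mathcal E_\mu\le\varepsilon$ is computed at each noise level by a network of size $\operatorname{poly}(n/\varepsilon)$ and depth $O(\log d)$.*

By Lemma 3, iterating these networks polynomially many times reproduces the output of the sampler up to total variation error $O(\sqrt\varepsilon)$.

For the learning result, let $\psi_i:\{\pm1\}^{i-1}\to[-1,1]^D$ be efficiently computable features. Let $a_\theta$ be the predictor $a_{\theta,i}=\langle\theta_i,\psi_i\rangle$, with $\theta$ in $\Theta=\{\theta:\max_i\|\theta_i\|_1\le\ln(n/\varepsilon)\}$.

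**Corollary 6** (end-to-end learning). *Use the encoding of Theorem 4 with accuracy $\operatorname{poly}(\varepsilon/(nD))$. For every $q$, projected SGD on the denoising score matching objective uses $\operatorname{poly}(nD/\varepsilon)$ samples and time, and returns $\bar\theta$ with*
$$\mathbb E\,\mathcal E_q(\hat m_{a_{\bar\theta}})\le\min_{\theta\in\Theta}\mathsf{KL}(q\|p_{a_\theta})+\varepsilon .$$
*For one fixed choice of features with $D\le n^2$, the minimum is at most $\varepsilon$ whenever $q$ is the law of the trace of a sampler with $n$ gates.*

The use of traces cannot be avoided for this class, since learning general samplers from their outputs alone is cryptographically hard [KMR+94].

**Corollary 7** (limits of distillation). *Let $f$ be a Boolean function computed by a NAND circuit with $n$ gates, inputs included. There are distributions $\mu_z$, indexed by the inputs $z$ of $f$, in dimension $d\lesssim(n\ln(n/\varepsilon))^{2+\gamma}$ such that:*

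1. *A single denoiser, which receives $z$ as a prompt, has score error at most $\varepsilon$ for every $\mu_z$. At each noise level it has size $\operatorname{poly}(n/\varepsilon)$ and depth $O(\log d)$.*
2. *If a randomized network of size $S$ and depth $T$ samples within total variation $1/3$ of $\mu_z$ for every prompt $z$, then $f$ has a network of size $O(nS)$ and depth $T+O(1)$.*

The sampler in part 2 is arbitrary, and any amount of preprocessing is allowed. Hence polynomial size and polylogarithmic depth are impossible in general, unless they suffice for every problem in $\mathsf P$.

Suppose further that some circuits with $n$ gates need depth $n^{1-o(1)}$ at every polynomial size, as is believed for iterated hashing. Then, for inverse-polynomial $\varepsilon$, polynomial-size samplers need depth $d^{1/2-\gamma}$, although the score has depth $O(\log d)$.

The three corollaries are proved in Section 6.3.

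### 3.3 Results for the encoding

For uniform $b$ and $X=\mathrm{Enc}(b)$, define
$$M=\mathbb E[X\mid Y_\tau],\qquad U_i=\mathbb E[b_i\mid Y_\tau],\qquad V_i=\mathbb E[b_iX\mid Y_\tau].$$
We regard these as fixed functions of $Y_\tau$, also when $b$ is not uniform. Let $\mathbb E_b$ denote expectation when the fixed string $b$ is encoded, and let $\mathcal Q=\prod_k[-A_k,A_k]$.

**Theorem 8** (sequential encoding). *For $0<\eta\le1/4$, there are a linear encoding with $d\lesssim(n\ln(1/\eta))^{2+\gamma}$ and $A_k\asymp1$, and SNRs $1=\tau_0<\dots<\tau_n\lesssim1$, such that:*

1. *For uniform $b$ and $0\le i\le n$,*
$$H(b_{\le i}\mid Y_{\tau_i})\le\eta,\qquad I(b_{>i};Y_{\tau_i}\mid b_{\le i})\le\eta.\tag{3.1}$$
2. *For every $\tau\ge\eta$, a network of size $\operatorname{poly}(d/\eta)$ and depth $O(\log d)$ maps $Y_\tau$ to $\tilde M,\tilde V_i\in\mathcal Q$ and $\tilde U_i\in[-1,1]$ such that, for every $b$,*
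$$\mathbb E_b\Bigl[\|\tilde M-M\|+\sum_{i=1}^n\bigl(|\tilde U_i-U_i|+\|\tilde V_i-V_i\|\bigr)\Bigr]\le\eta.\tag{3.2}$$

*The encoding and the networks can be constructed, with high probability, in time $\operatorname{poly}(n/\eta)$.*

**Proposition 9** (optimality). *If any randomized encoding into $\mathbb R^d$ satisfies (3.1) with $\eta\le1/100$, then $\ln(\tau_i/\tau_{i-1})\ge1/\sqrt d$ for every $i$. In particular, $n\le\sqrt d\,\ln(\tau_n/\tau_0)$.*

Both are proved in Section 5. The exponent $2$ is also what one expects from [CCC+26], whose sampler makes only $\widetilde O(\sqrt d)$ score evaluations, because each evaluation of $\hat m_a$ predicts at most one token.

## 4 Technical overview

**From the encoding to the equivalence.** Call $(\tau_{i-1},\tau_i]$ the $i$th window. Within it, $b_{<i}$ can be read from the observation and $b_{>i}$ is invisible. The data distribution therefore affects the score only through the law of $b_i$ given $b_{<i}$.

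If the uniform prior is tilted by $1+b_i\tanh\alpha$, Bayes' rule gives the posterior mean
$$\Phi(M,U_i,V_i,\alpha)=\frac{M+V_i\tanh\alpha}{1+U_i\tanh\alpha}.\tag{4.1}$$
We evaluate this at $\alpha=a_i(b_{<i})$. By Lemma 2, the denoising losses of the windows add up to $-\ln p_a(b)$. For the converse, we predict a token by comparing the denoising losses of its two possible values, as in diffusion classifiers [LPD+23].

**Sharing coordinates.** If each token had its own block of coordinates, Proposition 9 would force blocks of length about $n^2$, for a total of $n^3$. So the tokens must share coordinates.

Suppose that a code reveals a stream of bits in roughly the right order, with about $K$ bits in doubt at any time. Take $\ell\approx K^2$ copies with slightly different amplitudes, and consider the $i$th bits of all the copies. Their total conditional entropy falls steadily with the SNR, while their surprisal fluctuates by only about $\sqrt\ell$. Parity checks turn this into a threshold that is $K$ times sharper and can carry $K$ new bits. Each round thus multiplies the number of bits by $K$ and the length by about $K^2$.

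**Computing the posterior.** The result is a tree whose nodes hold long strings, so exact belief propagation is too expensive. However, the timing errors have exponential tails. At any SNR, each string therefore consists of a known prefix, $O(\log(d/\eta))$ uncertain bits, and an invisible suffix. This lets us compress every message to polynomial size.

### Notation

The all-important property of a linear encoding is its **symmetry**. For $z\in\mathcal C$, let $z\cdot y$ be the vector $y$ with its signs flipped on the support of $z$. This map takes the law of $(X,Y_\tau)$ under the message $s$ to its law under $s+\mathrm{Dec}(z)$. Thus the error quantities below, defined as averages over uniform messages, take the same value for each message.

We write $P^b_\tau$ and $m^b$ for the law of $Y_\tau$ and the posterior mean when $b$ is encoded. The superscript $b_{\le i}$ means that this prefix is fixed and the suffix is uniform. The superscript $0$ means that all of $b$ is uniform.

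## 5 Proofs for the encoding

In Sections 5.1–5.3, $\log$ and entropies are in base $2$. An upper bound in bits implies the same bound in nats. Write $Y^u=Y_{e^u}$. Multiplying all amplitudes by $e^{\delta/2}$ is equivalent to replacing $u$ by $u+\delta$.

Fix a sufficiently large integer $K$ such that
$$\ell:=8K^2\lceil\log K\rceil^2\le K^{2+\gamma}.$$

### 5.1 Refining the resolution

Consider a linear encoding of a uniform message $S\in\mathbb F_2^N$. Say that it has **resolution $\Delta$** if, with $t_j=j\Delta/K$, for all $j\le N$ and all real $w\ge2$,
$$H(S_{\le j}\mid Y^{t_j+w\Delta})\le2^{-w},\qquad I(S_{\ge j};Y^{t_j-w\Delta}\mid S_{<j})\le2^{-w}.\tag{5.1}$$

The identity encoding of $K$ bits with unit amplitudes has resolution $K$. Indeed, one bit at SNR $\tau$ has conditional entropy at most $e^{-\tau/2}$ and mutual information at most $\tau$. The two quantities in (5.1) are therefore at most $K\exp(-e^{wK}/2)$ and $Ke^{-(w-1)K}$.

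**Lemma 10** (refinement). *Given a linear encoding of $N$ bits with length $d$ and resolution $\Delta$, there is one of $KN$ bits with length $\ell d$ and resolution $\Delta'=\Delta/K$. Its amplitudes are the old ones times factors in $[e^{-2\Delta},e^{2\Delta}]$.*

**Proof.** Let $\delta_c=8\Delta(c/\ell-1/2)$ for $c\in\mathbb Z$. Take $\ell$ independent copies of the encoding, with uniform messages $S^1,\dots,S^\ell$, and multiply the amplitudes of copy $c$ by $e^{\delta_c/2}$.

Call $\xi_i=(S_i^1,\dots,S_i^\ell)\in\mathbb F_2^\ell$ the $i$th column. Let $O_i(u)$ consist of $\xi_{<i}$ and the observations of all copies at log-SNR $u$. Given $O_i(u)$, the entries of $\xi_i$ are independent, and different entries depend on independent parts of $O_i(u)$.

**Entropy of a column.** Let $h_i(u)=H(S_i\mid Y^u,S_{<i})$ for the original encoding. This function is non-increasing. By (5.1), it is at least $3/4$ for $u\le t_i-2\Delta$ and at most $1/4$ for $u\ge t_i+2\Delta$. We have
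$$\mathcal H_i(u):=H(\xi_i\mid O_i(u))=\sum_{c=1}^\ell h_i(u+\delta_c).$$
The first and last quarters of this sum show that $3\ell/16\le\mathcal H_i(t_i)\le13\ell/16$.

Let $w\in\{1,\dots,K\}$. Changing $u$ by $w\Delta'$ shifts the summation index by the integer $J=w\ell/(8K)\le\ell/8$. This exchanges $J$ terms that are at least $3/4$ with $J$ terms that are at most $1/4$. Hence
$$\mathcal H_i(t_i+w\Delta')\le\mathcal H_i(t_i)-J/2,\qquad\mathcal H_i(t_i-w\Delta')\ge\mathcal H_i(t_i)+J/2.\tag{5.2}$$

**Parity checks.** Let $f_i=\lfloor\mathcal H_i(t_i)\rfloor$. For a random string $Z$ of length $|Z|$, define its deficit by $\operatorname{def}(Z\mid O)=|Z|-H(Z\mid O)$. We claim that there are matrices $F_i\in\mathbb F_2^{f_i\times\ell}$ and $G_i\in\mathbb F_2^{K\times\ell}$, whose rows together are linearly independent, such that for all real $w\ge1$,
$$\begin{aligned}\alpha_i(w)&:=H\bigl(\xi_i\mid O_i(t_i+w\Delta'),F_i\xi_i\bigr)\le2^{-w-2},\\ \beta_i(w)&:=\operatorname{def}\bigl(F_i\xi_i,G_i\xi_i\mid O_i(t_i-w\Delta')\bigr)\le2^{-w-2}.\end{aligned}\tag{5.3}$$
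Both functions are non-increasing in $w$. Choose the matrices uniformly at random. In the next step, $c_0,c_1>0$ and all implied constants are universal.

**The range $w\le K^2$.** Let $w\le K$ be a positive integer, with $J$ as above. The surprisal $-\log\Pr(\xi_i\mid O_i(u))$ has mean $\mathcal H_i(u)$. It is a sum of $\ell$ independent nonnegative variables, each exceeding $x$ with probability at most $2^{1-x}$. By Bernstein's inequality, it deviates from its mean by more than $J/4$ with probability at most
$$p_0=2\exp(-c_0w^2\log^2K).$$

At $u=t_i+w\Delta'$, list all columns of surprisal at most $f_i+1-J/4$. By (5.2), the list contains $\xi_i$ except with probability $p_0$. It has at most $2^{f_i+1-J/4}$ members, and each wrong member matches $F_i\xi_i$ with probability $2^{-f_i}$. So $\xi_i$ can be recovered except with probability $p_0+2^{1-J/4}$.

At $u=t_i-w\Delta'$, the surprisal is at least $f_i+J/4$ except with probability $p_0$. The leftover hash lemma [HILL99] states that if the atoms of probability above $2^{-k}$ have total mass $p$, then $j$ uniformly random parities are within expected total variation $p+2^{(j-k)/2}$ of uniform. Applied conditionally on $O_i(u)$, it bounds the expected distance of $(F_i\xi_i,G_i\xi_i)$ from uniform by $p_0+2^{K/2-J/8}$.

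Fano's inequality and the continuity bound for entropy convert each of these errors $p$ into an entropy bound $\ell p+h_2(p)\le3\ell\sqrt p$, where $h_2$ is the binary entropy. Since $J=wK\lceil\log K\rceil^2$, averaging over the matrices gives
$$\mathbb E\,\alpha_i(w)+\mathbb E\,\beta_i(w)\lesssim\ell\exp(-c_1w^2\log^2K).$$
By Markov's inequality and a union bound, with probability $1-o_K(1)$,
$$\alpha_i(w),\ \beta_i(w)\le2^{-w^2-3}\qquad(w=1,\dots,K),\tag{5.4}$$
even with a factor of $2$ to spare. By monotonicity, (5.4) gives (5.3) for all real $w\in[1,K^2]$.

**The range $w\ge K^2$.** With probability $1-o_K(1)$, the matrices also satisfy:

- (a) no nonzero vector of weight at most $8K$ lies in $\ker F_i$;
- (b) every nontrivial combination of the rows of $F_i$ and $G_i$ has weight greater than $8K$.

Indeed, the failure probability is at most $(\ell+1)^{8K}(2^{-f_i}+2^{f_i+K-\ell})$. Fix matrices satisfying (5.4), (a) and (b). Their rows are independent by (b).

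For $w\ge K^2$, every copy is observed at distance at least $(w/K-4)\Delta\ge w\Delta/(2K)$ from $t_i$. Put $\vartheta=2^{-w/(2K)}\le2^{-K/2}$.

At $u=t_i+w\Delta'$, each entry of $\xi_i$ has conditional entropy at most $\vartheta$ by (5.1). The entries can thus be guessed with independent errors of probability at most $\vartheta$. By (a), the value $F_i\xi_i$ corrects up to $4K$ errors. Decoding fails with probability at most $(\ell\vartheta)^{4K}\le\vartheta^{3K}=2^{-3w/2}$. Fano's inequality gives
$$\alpha_i(w)\le(\ell+2+3w/2)\,2^{-3w/2}\le2^{-w-2}.$$

At $u=t_i-w\Delta'$, let $\lambda_c=|\mathbb E[(-1)^{S_i^c}\mid O_i(u)]|$. These variables are independent, and $\mathbb E\lambda_c\le\sqrt{2\vartheta}$ by (5.1) and Pinsker's inequality. Given $O_i(u)$, we can generate entry $c$ by pinning it to its more likely value with probability $\lambda_c$, and otherwise drawing it uniformly. If at most $8K$ entries are pinned, then $(F_i\xi_i,G_i\xi_i)$ is exactly uniform by (b). Hence
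$$\beta_i(w)\le\ell\,(\ell\sqrt{2\vartheta})^{8K}\le\ell\,\vartheta^{3K}\le2^{-w-2}.$$
This proves (5.3).

**The new encoding.** Restrict the $\ell$ copies to the subspace on which $\mathbf F:=(F_i\xi_i)_{i\le N}$ vanishes, and define the message to be $S'=(G_1\xi_1,\dots,G_N\xi_N)$. This map is surjective because the rows are independent.

Under the independent copies, any two values of $\mathbf F$ are related by a sign flip. So entropies for the new encoding equal entropies for the independent copies conditioned on $\mathbf F$.

Let $(i-1)K<j\le iK$. Then $t'_j:=j\Delta'/K$ lies in $(t_i-\Delta',t_i]$, and consecutive $t_i$ differ by $\Delta'$. For $u=t'_j+w\Delta'$ with $w\ge2$, the chain rule and (5.3) give
$$H(S'_{\le j}\mid Y^u,\mathbf F)\le H(\xi_{\le i}\mid Y^u,\mathbf F)\le\sum_{k\le i}\alpha_k(w-1+i-k)\le2^{-w}.$$

Now take $u=t'_j-w\Delta'$, and let $Z_k=(F_k\xi_k,G_k\xi_k)$. Deficits are nonnegative, obey the chain rule, and increase under conditioning. Since $S'$ is uniform given $\mathbf F$,
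$$\begin{aligned}I(S'_{\ge j};Y^u\mid S'_{<j},\mathbf F)&=\operatorname{def}(S'_{\ge j}\mid Y^u,S'_{<j},\mathbf F)\\&\le\operatorname{def}(Z_{\ge i}\mid Y^u,Z_{<i})\le\sum_{k\ge i}\beta_k(w+k-i)\le2^{-w}.\end{aligned}$$
Thus the new encoding has resolution $\Delta'$. ∎

Apply Lemma 10 a total of $r$ times, starting from the identity encoding. The result has
$$N=K^{r+1},\qquad d=K\ell^r,\qquad\Delta=K^{1-r},\tag{5.5}$$
and its amplitudes lie in $[e^{-4K},e^{4K}]$. It is an $\ell$-ary tree of depth $r$, each of whose nodes is a rescaled copy of an intermediate encoding.

### 5.2 Computing the likelihood

Fix $\tau$. Let $\rho$ be the law of $Y_\tau$ when the signs of $X$ are independent and uniform. It is a product measure and is invariant under sign flips. Put $v_k=\tanh(A_ky_k)$. Given the message $s$, the density of $Y_\tau$ with respect to $\rho$ is
$$L(y\mid s)=\mathbb E\Bigl[\prod_k\bigl(1+(-1)^{x_k}v_k\bigr)\Bigm|S=s\Bigr].$$

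Call a function $\tilde L\ge0$ *equivariant* if $\tilde L(z\cdot y\mid s+\mathrm{Dec}(z))=\tilde L(y\mid s)$ for all $z\in\mathcal C$. In that case its *error* $\|\tilde L(\cdot\mid s)-L(\cdot\mid s)\|_{L^1(\rho)}$ does not depend on $s$. Say that $\tilde L$ has *band* $(j_-,j_+]$ if
$$\tilde L(y\mid s)=\mathbf 1\{s_{\le j_-}=\hat s(y)\}\;T_y(s_{j_-+1},\dots,s_{j_+})$$
for some prefix $\hat s(y)$ and some table $T_y$.

**Lemma 11** (compressed belief propagation). *For the encoding (5.5), every $\tau>0$ and every $0<\zeta\le1/2$, there is an equivariant $\tilde L$ with error at most $\zeta$ and a band of length $O(\log(d/\zeta))$. A network of size $\operatorname{poly}(d/\zeta)$ and depth $O(\log d)$ computes $y\mapsto(\hat s(y),T_y)$.*

**Proof.** Let $w\ge2$ be an integer, chosen below. Consider a node with resolution $\Delta$. Its effective log-SNR $u$ is $\ln\tau$ plus the shifts along its path from the root. Assign it the band
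$$j_-=\#\{j:t_j\le u-w\Delta\},\qquad j_+=\#\{j:t_j<u+w\Delta\}.$$
Then $j_+-j_-\le2wK+1$, and (5.1) gives
$$H(S_{\le j_-}\mid Y)\le2^{-w},\qquad I(S_{>j_+};Y\mid S_{\le j_+})\le2^{-w}.\tag{5.6}$$
We work upward from the leaves with two operations.

**Compression.** Suppose that $\bar L$ is equivariant, has error $e$, and has a band containing $(j_-,j_+]$. Average it over $s_{>j_+}$ to obtain $L_1$. By (5.6), symmetry and Pinsker's inequality, $L_1$ has error $e_1\le e+\sqrt2\cdot2^{-w/2}$.

For a prefix $p$ of length $j_-$, let $Z(y,p)=\mathbb E_S[\mathbf 1\{S_{\le j_-}=p\}L_1(y\mid S)]$. If one prefix carries more than half of $\sum_pZ(y,p)$, keep only that prefix. Otherwise set the function to zero. This rule preserves equivariance.

For any prefix $p^*(y)$, the mass removed at $y$ is at most $2\sum_{p\ne p^*(y)}Z(y,p)$. Indeed, if $p^*(y)$ is not kept, it carries at most half of the total. Take $p^*(y)$ to be the most likely prefix under the true posterior, which is wrong with probability at most $2^{-w}$ by (5.6). The total mass removed is then at most $2(2^{-w}+e_1)$. So the result has band $(j_-,j_+]$ and error at most $3e+7\cdot2^{-w/2}$.

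**Combination.** Suppose that the children of a node have approximations $\tilde L_c$ with error at most $e\le1/\ell$. Define
$$\bar L(y\mid s')=\mathbb E\Bigl[\prod_{c=1}^\ell\tilde L_c(y^c\mid S^c)\Bigm|\mathbf F=0,\ S'=s'\Bigr].$$
The true likelihoods satisfy the same identity. Since $\rho$ is a product measure, $\bar L$ has error at most $(1+e)^\ell-1\le2\ell e$. It is also equivariant.

Let $(i_-,i_+]$ run from the smallest lower endpoint to the largest upper endpoint of the children's bands. Their shifts differ by at most $8\Delta$, where $\Delta$ is their resolution, so $i_+-i_-\le(2w+8)K+1$. Under the conditioning, the columns are independent, and column $i$ is uniform on an affine space of size $2^{\ell-f_i-K}$. There are three cases.

- A column $i>i_+$ does not enter the product.
- A column $i\le i_-$ must equal the column $\hat\xi_i$ read from the children's prefixes. It contributes the factor $2^{f_i+K-\ell}$ if $F_i\hat\xi_i=0$ and $G_i\hat\xi_i$ is the $i$th block of $s'$, and zero otherwise.
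- The remaining columns are summed by enumeration, which takes $2^{\ell(i_+-i_-)}=2^{O(w)}$ terms.

Thus $\bar L$ has band $(Ki_-,Ki_+]$. This contains the band assigned to the parent, because one child has shift zero and $(w+1)\Delta/K\le w\Delta$. We now apply compression.

**Accuracy and cost.** At a leaf, round each $v_k$ toward zero to a multiple $\tilde v_k$ of $2^{-w}$, tabulate $\prod_{k\le K}(1+(-1)^{s_k}\tilde v_k)$, and compress. The rounding is odd, so it preserves equivariance. It can be carried out with $O(2^w)$ thresholds applied to $y_k$.

By induction, the error at the root is $O((6\ell)^{r+1}2^{-w/2})\le\operatorname{poly}(d)\,2^{-w/2}$. Taking $w$ to be a large multiple of $\log(d/\zeta)$ keeps every error below $\min(\zeta,1/\ell)$.

All table entries are dyadic rationals with $\operatorname{poly}(d,w)$ bits, and we compute them exactly. Each level of the tree needs a bounded number of rounds of parities, products, iterated sums and comparisons. The network therefore has depth $O(r+1)=O(\log d)$ and size $\operatorname{poly}(d)\,2^{O(w)}=\operatorname{poly}(d/\zeta)$. ∎

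### 5.3 Proof of Theorem 8

**Placing the tokens.** Let $w=\lceil\log(1/\eta)\rceil$, and take the least $r$ with $K^r\ge2nw$ in (5.5). Then $d\le K(2Knw)^{2+\gamma}$. Store $b_i$ in message bit $j_i=(2i-1)wK$, and fill the other message bits uniformly at random. This is again a linear encoding.

Put $\tau_i=\exp(2iw\Delta)\le e^K$. Then $\ln\tau_i=t_{j_i}+w\Delta$ for $i\ge1$, and $\ln\tau_i=t_{j_{i+1}}-w\Delta$ for $i<n$. The message bits are independent, so (5.1) implies (3.1).

**Computing the moments.** Set $b_0=1$. For $0\le i\le n$, with $x$ uniform on $\mathcal C$, let
$$\Lambda_i(y)=\mathbb E\Bigl[b_i\prod_{j}\bigl(1+(-1)^{x_j}v_j\bigr)\Bigr],\qquad\Lambda_{i,k}(y)=\mathbb E\Bigl[b_i(-1)^{x_k}\prod_j\bigl(1+(-1)^{x_j}v_j\bigr)\Bigr].$$
Then $\Lambda_0=dP^0_\tau/d\rho$, and
$$U_i=\Lambda_i/\Lambda_0,\qquad M_k=A_k\Lambda_{0,k}/\Lambda_0,\qquad V_{i,k}=A_k\Lambda_{i,k}/\Lambda_0 .$$
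Summing the table of Lemma 11, with signs, gives each $\Lambda_i$ with $L^1(\rho)$ error at most $\zeta$.

Let $y^{(k)}$ be $y$ with its $k$th sign flipped. Since $\Lambda_i$ is affine in $v_k$,
$$\Lambda_{i,k}(y)=\tfrac12(v_k+v_k^{-1})\,\Lambda_i(y)+\tfrac12(v_k-v_k^{-1})\,\Lambda_i(y^{(k)}).$$
Evaluate this formula using the approximate $\Lambda_i$ and with $v_k$ rounded toward zero to precision $\zeta^2$. On the set $\{|v_k|\ge\sqrt\zeta\}$, the result has $L^1(\rho)$ error $O(\sqrt\zeta)$. The complement has $P^0_\tau$-probability $O(\sqrt{\zeta/\tau})$, because each coordinate of $Y_\tau$ has density at most $\tau^{-1/2}$.

Finally, form the ratios and clip them to $[-1,1]$, returning $0$ after any division by zero. For $|\Lambda|\le\Lambda_0$ and $\tilde\Lambda_0\ge0$,
$$\Lambda_0\,\bigl|\operatorname{clip}(\tilde\Lambda/\tilde\Lambda_0)-\Lambda/\Lambda_0\bigr|\le|\tilde\Lambda-\Lambda|+3\,|\tilde\Lambda_0-\Lambda_0|.\tag{5.7}$$
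Integrate this against $\rho$. For $\tau\ge\eta$, a choice $\zeta=\operatorname{poly}(\eta/d)$ gives (3.2) on average over $b$. All steps commute with the symmetry, provided that quotients are rounded toward zero. Hence (3.2) holds for every $b$. The $d+1$ uses of Lemma 11 run in parallel.

**Constructing the encoding.** For each column at each level, there are only a constant number of candidates $(f_i,F_i,G_i)$. The rest of the proof of Lemma 10 uses only (a), (b) and (5.4). Conditions (a) and (b) can be checked directly.

The quantities in (5.4) are expectations of fixed continuous functions of $\ell$ posterior bit probabilities. Lemma 11 for the previous level, together with (5.7), approximates these probabilities. We can thus estimate the quantities to any constant accuracy by Monte Carlo. Some candidate satisfies (5.4) with a factor of $2$ to spare, so this search finds a valid one with high probability. ∎

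### 5.4 Proof of Proposition 9

By (3.1) and Pinsker's inequality, the best probability of guessing $b_i$ is at most $0.58$ at SNR $\tau_{i-1}$ and at least $0.98$ at SNR $\tau_i$.

Let $x=\ln(\tau_i/\tau_{i-1})$. We have $Y_\tau/\tau=X+Z/\sqrt\tau$, and
$$\mathsf{KL}\bigl(\mathcal N(0,I/\tau_i)\,\|\,\mathcal N(0,I/\tau_{i-1})\bigr)=\tfrac d2(e^{-x}-1+x)\le dx^2/4 .$$
So the two joint laws of $(b,Y_\tau/\tau)$ are within total variation $x\sqrt{d/8}$. This must be at least $0.4$, which gives $x\ge1/\sqrt d$. ∎

## 6 Proofs for the reductions

Let $B=\ln(n/\varepsilon)$. Use Theorem 8 with $\eta=(\varepsilon/n)^C$, for a sufficiently large constant $C$. We call a quantity *negligible* if it is at most $\operatorname{poly}(d,e^B,\ln(1/\eta))\sqrt\eta$, for a polynomial that does not depend on $C$. For large $C$, each such quantity below is at most $\varepsilon/2$.

Define the loss on a single string by
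$$\mathcal L_b(\hat m)=\frac12\int_0^\infty\mathbb E_b\|m^b-\hat m\|^2\,d\tau .$$
Let $m^q$ be the true denoiser for $\mathrm{Enc}(q)$. It is the conditional expectation of $m^b$ given $Y_\tau$. Different strings have disjoint sets of encodings, so Lemma 2 gives $\mathcal L_b(m^q)=-\ln q(b)$. By orthogonality,
$$\mathcal E_q(\hat m)=\mathbb E_{b\sim q}\,\mathcal L_b(\hat m)-H(q).\tag{6.1}$$

By symmetry and monotonicity in $\tau$, (3.1) implies that for every $b$,
$$\mathbb E_b\Bigl[-\ln\frac{1+b_iU_i}2\Bigr]\le\eta\quad(\tau\ge\tau_i),\qquad\mathsf{KL}(P^b_\tau\|P_\tau^{b_{\le i}})\le\eta\quad(\tau\le\tau_i).\tag{6.2}$$
Using $1-x\le-\ln x$ for the first bound, and Pinsker's inequality with (3.1) and symmetry for the second, we also have
$$\mathbb E_b|U_i-b_i|\le2\eta\quad(\tau\ge\tau_i),\qquad\mathbb E_b|U_i|\le\sqrt{2\eta}\quad(\tau\le\tau_{i-1}).\tag{6.3}$$

### 6.1 Proof of Theorem 4, parts 1 and 2

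Let $\hat b_j=\operatorname{sign}\tilde U_j$, with ties broken arbitrarily. Let $\tau_*\ge\tau_n$ be a large constant times $\ln(d/\eta)$. Define
$$\hat m_a(\tau,y)=\begin{cases}0&\tau<\eta,\\ \Phi\bigl(\tilde M,\tilde U_i,\tilde V_i,a_i(\hat b_{<i})\bigr)&\tau\in(\tau_{i-1},\tau_i],\\ (A_k\operatorname{sign}y_k)_{k\le d}&\tau>\tau_*,\\ \tilde M&\text{otherwise.}\end{cases}$$
By (6.1), part 1 follows if $|\mathcal L_b(\hat m_a)+\ln p_a(b)|$ is negligible for every $b$.

**An ideal denoiser.** Fix $b$, and write $\alpha_i=a_i(b_{<i})$. Let $m^*$ equal $\Phi(M,U_i,V_i,\alpha_i)$ in window $i$, and $M$ outside the windows.

In window $i$, $m^*$ is the exact denoiser for the uniform prior tilted by $1+b'_i\tanh\alpha_i$, where $b'$ denotes the random string. Under that prior, $Y_\tau$ has density $1+U_i\tanh\alpha_i$ with respect to $P^0_\tau$. Put
$$\Psi_i(\tau)=\mathbb E_b\ln\bigl(1+U_i(Y_\tau)\tanh\alpha_i\bigr).$$
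By Lemma 2, the loss over window $i$ is the increment of $\mathsf{KL}(P^b_\tau\|P^0_\tau)-\Psi_i(\tau)$. Outside the windows it is the increment of $\mathsf{KL}(P^b_\tau\|P^0_\tau)$, which runs from $0$ to $n\ln2$. Therefore
$$\mathcal L_b(m^*)=n\ln2-\sum_{i=1}^n\bigl(\Psi_i(\tau_i)-\Psi_i(\tau_{i-1})\bigr).\tag{6.4}$$

For $|\alpha|\le B$, the function $U\mapsto\ln(1+U\tanh\alpha)$ is $e^{2B}$-Lipschitz on $[-1,1]$. By (6.3), up to negligible errors, $\Psi_i(\tau_{i-1})=0$ and $\Psi_i(\tau_i)=\ln(1+b_i\tanh\alpha_i)$. So (6.4) equals $-\ln p_a(b)$ up to a negligible error.

**The implemented denoiser.** The range $\tau<\eta$ contributes $O(d\eta)$ to either loss.

For $\tau>\tau_*$, both integrands are at most the mean squared error of guessing $X$ from the signs of $Y_\tau$, which is $O(de^{-c\tau})$ for a constant $c>0$. For $m^*=M$, this uses symmetry and the optimality of $M$ under the uniform prior. This range is therefore negligible.

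In the remaining range, $\Phi$ and its first two derivatives are bounded by $\operatorname{poly}(d,e^B)$ on $\mathcal Q\times[-1,1]\times\mathcal Q\times[-B,B]$. In window $i$, (3.2) and (6.3) give
$$\Pr{}_b(\hat b_{<i}\ne b_{<i})\le\sum_{j<i}\mathbb E_b|\tilde U_j-b_j|\le3n\eta .$$
Together with (3.2), this shows that $|\mathcal L_b(\hat m_a)-\mathcal L_b(m^*)|$ is negligible. Part 1 follows.

**Gradients.** Only the windows depend on $\theta$. The integrands and their derivatives are bounded there, so
$$\nabla_\theta\mathcal L_b(\hat m_a)=\sum_i\int_{\tau_{i-1}}^{\tau_i}\mathbb E_b\bigl[\langle\Phi-m^b,\partial_\alpha\Phi\rangle\,\nabla_\theta a_i(\hat b_{<i})\bigr]\,d\tau .$$
By the same bounds, replacing the approximate moments and $\hat b_{<i}$ by their exact values changes this by $\Gamma$ times a negligible quantity. The result is the gradient of (6.4).

The function $U\mapsto\partial_\alpha\ln(1+U\tanh\alpha)$ is also $e^{2B}$-Lipschitz. By (6.3), the gradient of (6.4) is $-\nabla_\theta\ln p_a(b)$, again up to $\Gamma$ times a negligible quantity. Averaging over $b\sim q$ proves part 2. ∎

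### 6.2 Proof of Theorem 4, part 3

Project $\hat m$ onto $\mathcal Q$, which does not increase its error. Let
$$g_i(b)=\frac12\int_{\tau_{i-1}}^{\tau_i}\mathbb E_b\|m^b-\hat m\|^2\,d\tau,$$
and let $\bar g_i(b_{\le i})$ be its average over a uniform suffix. Define
$$p(b_i\mid b_{<i})=\frac{e^{-\bar g_i(b_{\le i})}}{Z_i(b_{<i})},\qquad Z_i(b_{<i})=e^{-\bar g_i(b_{<i},+1)}+e^{-\bar g_i(b_{<i},-1)} .$$

**The normalizing constant.** Fix a prefix $b_{<i}$. Let $\pi$ be the prior that has this prefix, draws $b_i$ from $p(\cdot\mid b_{<i})$, and has a uniform suffix. Then $\mathbb E_\pi g_i=H_\pi(b_i)-\ln Z_i$.

On the other hand, the posterior mean under $\pi$ minimizes the squared error. By Lemma 2,
$$\mathbb E_\pi g_i\ge I_\pi(b;Y_{\tau_i})-I_\pi(b;Y_{\tau_{i-1}}).$$
The first bound in (6.2) gives $H_\pi(b_i\mid Y_{\tau_i})\le\eta$, so the first term is at least $H_\pi(b_i)-\eta$. The second term is at most $\mathbb E_\pi\mathsf{KL}(P^b_{\tau_{i-1}}\|P^{b_{<i}}_{\tau_{i-1}})\le\eta$. Hence $\ln Z_i\le2\eta$.

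**The suffix.** Lemma 2 and (6.2) give
$$\frac12\int_0^{\tau_i}\mathbb E_b\|m^b-m^{b_{\le i}}\|^2\,d\tau\le\eta.$$
By Cauchy–Schwarz, replacing $m^b$ by $m^{b_{\le i}}$ changes $g_i(b)$ by $O(\sqrt{d\eta})$. By Pinsker's inequality, then replacing $P^b_\tau$ by $P^{b_{\le i}}_\tau$ changes it by $O(d\sqrt\eta)$. The result depends only on $b_{\le i}$. Hence $|g_i(b)-\bar g_i(b_{\le i})|\lesssim d\sqrt\eta$, and
$$-\ln p(b)\le\sum_i\bigl(\bar g_i(b_{\le i})+2\eta\bigr)\le\mathcal L_b(\hat m)+O(nd\sqrt\eta).$$
By (6.1), $\mathsf{KL}(q\|p)\le\mathcal E_q(\hat m)+\varepsilon/2$.

**Computation.** We have $p=p_a$, where $a_i=\frac12\bigl(\bar g_i(b_{<i},-1)-\bar g_i(b_{<i},+1)\bigr)$. Replacing $m^b$ by $X$ in the definition of $g_i$ adds a constant, which by symmetry does not depend on $b$. So $a_i$ is half the difference of two ordinary denoising losses.

Estimate each loss from $J$ independent draws of the suffix, the encoding randomness, $\tau$ and the noise, fixed in advance. The resulting $\hat a_i$ satisfies $\mathbb E|\hat a_i-a_i|\lesssim d/\sqrt J$ on every prefix. The log loss is $2$-Lipschitz in $a_i$, so $J=O((nd/\varepsilon)^2)$ suffices. ∎

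### 6.3 Proofs of the corollaries

**Proof of Corollary 5.** Let $q$ be the law of the trace. Set $a_i=0$ for a coin, and $a_i=B\cdot\mathrm{NAND}(b_j,b_k)$ for a gate with inputs $j,k$. Then $\mathsf{KL}(q\|p_a)\le ne^{-2B}\le\varepsilon$, so $\mathcal E_q(\hat m_a)\le2\varepsilon$. This predictor has constant depth. So does (4.1), evaluated to inverse-polynomial precision, and the rounding adds at most $\varepsilon$ to the error.

It remains to make the trace a marginal. Let $X'=(\kappa b,X)$, where $X=\mathrm{Enc}(b)$. Denoise the second block with $\hat m_a$. Estimate the first block by applying a linear extension of $\mathrm{Dec}$ to the signs of the second block of the observation, and multiplying by $\kappa$. This requires only parities.

Since $H(X')=H(X)$, (2.1) shows that the score error grows by at most
$$2\kappa^2n\int_0^\infty\sum_ke^{-A_k^2\tau/2}\,d\tau\lesssim\kappa^2nd .$$
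Take $\kappa^2$ to be a small constant times $\varepsilon/(nd)$, and let $\mu$ be the law of $X'/\kappa$. The score error is invariant under rescaling the data and the denoiser together, so it is $O(\varepsilon)$. Adjusting $\varepsilon$ by a constant factor finishes the proof. ∎

**Proof of Corollary 6.** Apply Theorem 4 with accuracy $\varepsilon'=\varepsilon/(8B\sqrt{nD})$. In each step, draw $b\sim q$, $X=\mathrm{Enc}(b)$, a uniform $\tau\in[\tau_0,\tau_n]$ and $Y_\tau$. Use the gradient
$$\nabla_\theta\,\tfrac12(\tau_n-\tau_0)\,\|X-\hat m_{a_\theta}(\tau,Y_\tau)\|^2 .$$
Its norm is at most $G=\operatorname{poly}(nD/\varepsilon)$, and by (2.1) its mean is $\nabla_\theta\mathcal E_q$. By part 2 of Theorem 4, this mean is within $\varepsilon'\sqrt D$ of the gradient of the convex function $\mathcal K(\theta)=\mathsf{KL}(q\|p_{a_\theta})$.

The diameter of $\Theta$ is at most $R=2B\sqrt n$. After $T$ projected steps of size $R/(G\sqrt T)$, the usual regret bound shows that the average iterate satisfies
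$$\mathbb E\,\mathcal K(\bar\theta)\le\min_\Theta\mathcal K+RG/\sqrt T+R\varepsilon'\sqrt D .$$
Take $T\ge(2RG/\varepsilon)^2$ and apply part 1. For the last assertion, use the features $\mathrm{NAND}(b_j,b_k)$ with $j\le k<i$. The predictor in the proof of Corollary 5 then has the form $a_\theta$ with $\theta\in\Theta$. ∎

**Proof of Corollary 7.** Repeat the proof of Corollary 5, treating the $i$th input as a gate with value $z_i$ and setting $a_i=Bz_i$. The prompt enters only through the predictor, which proves part 1.

One fixed coordinate of $\mu_z$ equals $f(z)$ almost surely. The sign of that coordinate in the sampler's output is therefore correct with probability at least $2/3$. The majority of $O(n)$ independent copies errs with probability less than $2^{-n}$. Some fixed choice of the randomness is then correct for every $z$. ∎

## 7 Conclusion

After one fixed encoding, score matching for the Ornstein–Uhlenbeck process is the same problem as next-token prediction. With scratch space, accurate and shallow score networks therefore capture all efficient sampling, and they can be learned from traces. The number of tokens that such a diffusion can generate in order is about the square root of its dimension.

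The result is complexity-theoretic. The fixed part of the network is designed rather than learned, and the degree of the polynomial bounding its size is large and grows as $\gamma\to0$. We do not know whether constant depth suffices when the amplitudes are polynomially bounded. It would also be interesting to know whether learned latent representations reveal their content in a similar sequential way.

## Appendix A: Proof of Lemma 3

The argument is the information-theoretic one of [RP25]. Condition on $\omega$. Let $\mathrm{mmse}(\tau)=\mathbb E\|X-m^\mu\|^2$ and $e(\tau)=\mathbb E\|\hat m-m^\mu\|^2$. Given $X$, the increments of $Y$ are independent Gaussians. Hence
$$\begin{aligned}\mathsf{KL}\bigl((Y_{\sigma_j})_{j\le N}\,\|\,(\hat Y_j)_{j\le N}\bigr)&=\sum_{j<N}\frac{h_j}2\,\mathbb E\|X-\hat m(\sigma_j,Y_{\sigma_j})\|^2-I(X;Y_{\sigma_N})\\&=\sum_{j<N}\frac{h_j}2e(\sigma_j)+\frac12\Bigl(\sum_{j<N}h_j\,\mathrm{mmse}(\sigma_j)-\int_0^{\sigma_N}\mathrm{mmse}(\tau)\,d\tau\Bigr),\end{aligned}$$
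where the second line uses Lemma 2.

The function $\mathrm{mmse}$ is non-increasing and bounded by $\|A\|^2$, so the last term is at most $h\|A\|^2/2$. The term $j=0$ of the first sum obeys the same bound. Averaged over $\omega$, the other terms total at most $\mathcal E_\mu(\hat m)$.

Now apply Pinsker's inequality and Jensen's inequality. Finally, the $k$th coordinate of $Y_{\sigma_N}$ has the wrong sign with probability at most $e^{-A_k^2\sigma_N/2}$, and $\sigma_N\ge(N-1)h$. ∎
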